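# Sequential anomaly identification under generalized error metrics: the exact gain from an average sampling constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent data sources, each with a simple null and a simple alternative, are monitored sequentially. The anomalous ones must be identified so that the probabilities of at least $k_1$ false positives and of at least $k_2$ false negatives do not exceed $\alpha$ and $\beta$. Tsopelakos and Fellouris studied this problem when an average budget of $K$ observations per instant must be met on every sample path. It is shown that their lower bound on the expected stopping time can fail when the budget is imposed in expectation. Assuming only positive and finite Kullback–Leibler numbers, as $\alpha,\beta\to0$ at comparable logarithmic rates, the optimal information rate becomes the least concave majorant, in $K$, of the pathwise rate. The optimal time is reduced by a factor of at most $2-1/\max\{k_1,k_2\}$, and this constant is sharp for every $k_1,k_2$. When $\beta$ is a fixed power of $\alpha$, the second-order term is also determined, under finite variances and a regularity condition. On a nonempty open set of Gaussian models it is negative and of order $\sqrt{|\log\alpha|}$.

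## I. Introduction

An operator who screens sensors or network links for faults has two concerns: the time until a report is issued, and the number of measurements consumed. If the screening is repeated many times, the measurement budget may have to be respected only in the long run.

Such problems belong to the sequential design of experiments [7]. For the classical familywise error rates, a first-order optimality theory was developed in [2] and continued in [4], [5]. These works use an *average* constraint: the expected number of observations is at most $K$ times the expected stopping time. Generalized error rates, which tolerate a few mistakes, were treated under full sampling by Song and Fellouris [3], and under sampling constraints by Tsopelakos and Fellouris [1]. The latter work replaces the average constraint with a *pathwise* one and strengthens the moment assumptions. It attributes both changes to technical difficulties.

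In the present work we show that the extra moment assumptions can be removed, but that the choice of constraint changes the answer. When mistakes are tolerated, several reports are acceptable. One may be quick to certify but need many observations, while another is slow but needs few. A lottery between the two can beat every policy that meets the budget pathwise. Our results are the following.

1. We find the first-order optimal expected time under both constraints, assuming only positive and finite Kullback–Leibler (KL) numbers (Theorem IV.1).
2. We show that the supremum of the ratio of the two optimal times is exactly $2-1/\max\{k_1,k_2\}$. For a fixed budget $K>1$ it is $2-1/K$, and for $M$ sources it is $2-(2+o(1))/\sqrt M$ (Theorem V.1).
3. Under finite variances and a regularity condition, we find the second-order term under the average constraint (Theorem VI.1). Letting the data decide the lottery can save a further multiple of $\sqrt{|\log\alpha|}$, and we prove that no policy saves more. In the full-sampling expansions of Liu and Song [6], the corresponding term is a nonnegative cost.

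Several ingredients have precedents. The change of measure follows [1], [3], and the preliminary estimation stage follows Kiefer and Sacks [8]. Degenne and Koolen [9] observed that multiple correct answers destroy the convexity of optimal allocations. Their model has one observation per instant, so time and sample size coincide. Time sharing under an average constraint is classical in detection theory, e.g., [10]. A Gaussian term of the same form as ours, also caused by selecting favorable realizations, appears in variable-length compression [11].

Section II formulates the problem, and Section III introduces two auxiliary optimization problems. Sections IV–VI contain the three main results, and Section VII concludes. Proofs are in the appendices.

We write $[M]:=\{1,\dots,M\}$, $A\triangle B$ for the symmetric difference, and $x\sim y$ when $x/y\to1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes a constant that may change from line to line and does not depend on $\alpha,\beta$ or on the auxiliary parameter $\eta$.

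## II. Problem formulation

There are $M$ independent sources. Source $i$ generates iid observations with density $f_{1i}$ if it is anomalous and $f_{0i}$ otherwise. We write $\mathsf P_A,\mathsf E_A$ when the anomalous set is $A\subseteq[M]$.

At each instant a *policy* selects a possibly empty set of sources to observe, using past observations and independent randomization. It stops at an almost surely finite stopping time $T$ and reports a set $\Delta\subseteq[M]$. Let $N_i(n)$ be the number of observations from source $i$ up to time $n$, and let $N:=(N_1(T),\dots,N_M(T))$. Note that $\|N\|_\infty\le T$.

### A. The sampling constraints

Fix $K\in(0,M]$. The *pathwise* constraint of [1] is
$$\|N\|_1\le KT\quad \mathsf P_A\text{-a.s., for every }A. \tag{1}$$
The *average* constraint of [2] is
$$\mathsf E_A\|N\|_1\le K\,\mathsf E_A[T]\quad\text{for every }A. \tag{2}$$
Both allow more than $K$ observations at some instants and none at others. Our policies use this freedom.

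### B. The error constraints

For positive integers with $k_1+k_2\le M$, we require
$$\mathsf P_A(|\Delta\setminus A|\ge k_1)\le\alpha,\qquad \mathsf P_A(|A\setminus\Delta|\ge k_2)\le\beta\qquad\text{for every }A. \tag{3}$$
Let $\mathcal J_A$ be the infimum of $\mathsf E_A[T]$ subject to (1) and (3), and $\bar{\mathcal J}_A$ the infimum subject to (2) and (3). Throughout, $\alpha,\beta\to0$ so that
$$L:=|\log\alpha|\sim r|\log\beta|\quad\text{for some }r\in(0,\infty). \tag{4}$$

### C. Distributional assumptions

Let $g_i:=\log(f_{1i}/f_{0i})$. Our only standing assumption is that the KL numbers $I_i:=\int g_if_{1i}$ and $J_i:=-\int g_if_{0i}$ lie in $(0,\infty)$. Given $A$, we set
$$F_i:=I_i,\quad h_i:=1/F_i\quad(i\in A),\qquad\qquad F_i:=J_i,\quad h_i:=1/(rF_i)\quad(i\notin A).$$
A *Gaussian model* has $f_{0i}=\mathcal N(0,1)$ and $f_{1i}=\mathcal N(\mu_i,1)$. Such models realize all positive vectors $h$, and in them $g_i$ has variance $2F_i$.

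## III. Two optimization problems

Fix $A$. For a report $B$ and a configuration $G$, let
$$e(B,G):=\max\big\{\mathbf 1\{|B\setminus G|\ge k_1\},\ r^{-1}\mathbf 1\{|G\setminus B|\ge k_2\}\big\},$$
and define
$$\Pi_B:=\Big\{x\in[0,\infty)^M:\sum_{i\in A\triangle G}F_ix_i\ge e(B,G)\ \text{ for all }G\Big\},\qquad \Pi:=\bigcup_B\Pi_B. \tag{5}$$
We call $x\in\Pi$ a *plan*. It takes about $Lx_i$ observations from source $i$, so it needs about $L\|x\|_\infty$ instants and $L\|x\|_1$ observations.

**Lemma III.1.** Let $l_1:=|B\setminus A|$ and $l_2:=|A\setminus B|$. The set $\Pi_B$ is empty unless $l_1<k_1$ and $l_2<k_2$. In that case, $x\ge0$ belongs to $\Pi_B$ if and only if $\sum_{i\in U}x_i/h_i\ge1$ for

- (a) every $U\subseteq A\cap B$ with $|U|=k_1-l_1$, and
- (b) every $U\subseteq (A\cup B)^c$ with $|U|=k_2-l_2$.

Moreover, $0\notin\Pi$.

*Proof:* Appendix A.

### A. The best single plan

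Set $v_A(0):=0$ and
$$v_A(K):=\Big(\min_{x\in\Pi}\max\{\|x\|_\infty,\|x\|_1/K\}\Big)^{-1}. \tag{6}$$
This function is continuous and nondecreasing, and $v_A(K)/K$ is nonincreasing.

**Remark III.1.** If $l_1\ge l_2\ge1$, Lemma III.1 gives $\Pi_B\subseteq\Pi_{B'}$ whenever $A\subseteq B'\subseteq A\cup B$ and $|B'|=|B|$. The case $l_2\ge l_1\geq 1$ is symmetric. Thus it suffices to make deliberate errors of one type, and these are best placed on the sources with the smallest KL numbers. Hence (6) is the rate $v_A(k_1,k_2,K,r)$ of [1, Section IV] when $0<|A|<M$, $|A|\ge k_1-1$ and $|A^c|\ge k_2-1$. All our examples satisfy these conditions. If $|A|<k_1-1$, then (6) also includes a report $B\supset A$ of size $k_1-1$, which is absent from the list defining $v_A$ in [1]; similarly if $|A^c|<k_2-1$. Our proofs use only (6).

### B. The best lottery between two plans

Let $\hat v_A$ be the least concave majorant of $v_A$ on $[0,M]$.

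**Lemma III.2.** Fix $K\in(0,M]$.

(i) There are $a,b\ge0$ such that $a+bK=\hat v_A(K)$ and $a\|x\|_\infty+b\|x\|_1\ge1$ on $\Pi$.

(ii) We have
$$\frac1{\hat v_A(K)}=\min\ \max\big\{\mathsf E\|x^Q\|_\infty,\ \mathsf E\|x^Q\|_1/K\big\}, \tag{7}$$
where the minimum is over $x^0,x^1\in\Pi$ and Bernoulli variables $Q$.

*Proof:* Appendix A.

## IV. First-order asymptotic optimality

**Theorem IV.1.** For every $K\in(0,M]$ and $A\subseteq[M]$, under (4),
$$\mathcal J_A\sim\frac{L}{v_A(K)},\qquad\qquad \bar{\mathcal J}_A\sim\frac{L}{\hat v_A(K)}.$$
In each case, one family of policies attains the approximation for all $A$ simultaneously.

*Proof:* Appendix B.

The first relation removes the extra moment conditions of [1] and holds for non-integer $K$. By the next result, a policy whose number of observations per instant converges to a constant cannot improve on it to first order.

**Corollary IV.1.** Suppose a family of policies satisfies (2), (3) and $\limsup\mathsf E_A[T]/L<1/v_A(K)$. Then, for some $\delta>0$,
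$$\liminf\mathsf P_A\big(\|N\|_1<(K-\delta)T\big)>0,\qquad\liminf\mathsf P_A\big(\|N\|_1>(K+\delta)T\big)>0.$$
Moreover, $\liminf\mathrm{Var}_A(T)/L^2>0$.

*Proof:* Appendix B.

**Remark IV.1.** The other metric of [1] requires $\mathsf P_A(|\Delta\triangle A|\ge k)\le\alpha$. The proof of Theorem IV.1 applies to it with $e(B,G):=\mathbf 1\{|B\triangle G|\ge k\}$ and $d:=Le$. For $|U|=k$, taking $G=A\triangle(U\setminus(A\triangle B))$ in (5) gives $\sum_{i\in U}F_ix_i\ge1$. So $\Pi=\Pi_A$ is convex, and a lottery in (7) can be replaced by its mean. For this metric the two constraints are therefore equivalent to first order.

## V. The largest possible gain

By Theorem IV.1, $\mathcal J_A/\bar{\mathcal J}_A$ converges to $\rho:=\hat v_A(K)/v_A(K)\ge1$. Let
$$\Gamma(M,K):=1+\frac{(K-1)(M-K)}{K(M-1)}.$$

**Theorem V.1.**

(i) In every model,
$$\rho\le2-\frac1{\max\{k_1,k_2\}}.$$
For every $k_1,k_2,r$, the right side is the supremum of $\rho$ over Gaussian models, sets $A$, and integers $M$ and $K$.

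(ii) If $K\le1$, then $\rho=1$. If $K>1$, then $\rho\le\Gamma(M,K)$. If $1<K<M-2$, there are Gaussian models with $M$ sources, $k_1=M-1$ and $k_2=1$ in which $\rho\ge\Gamma(M-2,K)-\epsilon$, for any $\epsilon>0$.

*Proof:* Appendix C.

Part (i) explains why no gap appears in [2], where $k_1=k_2=1$, and shows that tolerating a single error can create one. By part (ii), the supremum of $\rho$ for fixed $K>1$ is $2-1/K$. Maximizing over $K$, the supremum for fixed $M\ge4$ lies between
$$2-\frac2{\sqrt{M-2}+1}\qquad\text{and}\qquad 2-\frac2{\sqrt M+1}.$$

**Remark V.1.** A gap occurs in the simulation model of [1] with $k_1=k_2=4$, $K=5$ and $r=1$. The KL numbers are $(.125,.125,.125,.245,.245)$ on $A$ and $(.245,.245,.5,.5,.5)$ on $A^c$. Sample $A^c$ with frequencies $(1,1,.49,.49,.49)$.

- Omitting two anomalies from the report and never sampling $A$ gives $v_A(3.47)\ge0.49$.
- Omitting one and sampling $A$ with frequencies $(0,.96,1,1,1)$ gives $v_A(7.43)\ge0.735$.

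Hence $\hat v_A(5)>0.584$, whereas solving (6) gives $v_A(5)\approx0.544$. (The entries of Table I in [1] give $0.566$, but they use more than five observations per instant.)

## VI. The second-order term

We write $\Pi_B(F')$ for the set in (5) with $F$ replaced by a positive vector $F'$.

**Definition VI.1.** The pair $(A,K)$ is *regular* if the following hold.

- **(R1)** For some $a,b>0$, the function $\ell(x):=a\|x\|_\infty+b\|x\|_1$ has minimum $1$ on $\Pi$, attained at exactly two points $x^0,x^1$. The numbers $z_j:=\|x^j\|_1-K\|x^j\|_\infty$ satisfy $z_0<0<z_1$.
- **(R2)** For $j=0,1$, the following function is differentiable at $F'=F$:
$$\psi_j(F'):=\min\{\ell(x):x\in\Pi_B(F')\text{ for some }B\text{ with }x^j\in\Pi_B\}.$$

Under (R1), formula (7) gives $\hat v_A(K)=a+bK>v_A(K)$, and the optimal lottery selects $x^1$ with probability $p:=z_0/(z_0-z_1)$. Put $t_j:=\|x^j\|_\infty$ and
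$$t^*:=\min_i\big[\min\{x_i^0,x_i^1\}+\min\{t_0-x_i^0,\,t_1-x_i^1\}\big],\qquad m_i:=\min\{x_i^0,x_i^1,t^*\}.$$
Each plan limits both how often a source is sampled and how often it is skipped. Thus the choice between the plans can be postponed until time $Lt^*$, by which point $Lm_i$ observations of source $i$ can be seen.

Let $w_i^j:=-\partial_i\psi_j(F)/x_i^j$ if $x_i^j>0$, and $w_i^j:=0$ otherwise. Let $\sigma_i^2$ be the variance of $g_i$ under $\mathsf P_A$, and set
$$\sigma^2:=\sum_{i=1}^M(w_i^1-w_i^0)^2\sigma_i^2m_i .$$

**Theorem VI.1.** Suppose that $(A,K)$ is regular, all $\sigma_i^2$ are finite, and $\beta=\alpha^{1/r}$. Then
$$\bar{\mathcal J}_A=\frac{L-\sigma\,\varphi(\Phi^{-1}(p))\sqrt L}{\hat v_A(K)}+o(\sqrt L).$$

*Proof:* Appendix D.

**Proposition VI.1.** Consider the Gaussian model with $M=12$, $K=5$, $k_1=k_2=2$, $\beta=\alpha$, $A=[8]$ and
$$h=(6,4,4,4,4,4,4,4,10,8,8,100).$$
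Then $(A,K)$ is regular and
$$\bar{\mathcal J}_A=\frac{53}6L-\frac{\sqrt{96}}6\,\varphi\big(\Phi^{-1}(7/24)\big)\sqrt L+o(\sqrt L).$$
The coefficient of $\sqrt L$ is about $-0.56$. Regularity and $\sigma>0$ persist for all $h$ in a neighborhood of this vector.

*Proof:* Appendix D.

## VII. Conclusion

Under generalized familywise error control, the pathwise and average constraints define different problems. Relaxing the former to the latter replaces the rate of [1] by its concave majorant, and the sharp bound on the gain is $2-1/\max\{k_1,k_2\}$. In regular cases, a data-driven lottery attains the optimal second-order term. We have not determined this term in non-regular cases, and our second-order policy is designed for one given $A$.

## Appendix A

**Proof of Lemma III.1.** Taking $G=A$ in (5) gives the first claim. Taking $G=A\setminus U$ and $G=A\cup U$ shows that (a) and (b) are necessary.

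Conversely, if $|B\setminus G|\ge k_1$, then $A\triangle G$ contains at least $k_1-l_1$ elements of $A\cap B$. If $|G\setminus B|\ge k_2$, it contains at least $k_2-l_2$ elements of $(A\cup B)^c$. This proves sufficiency.

Condition (a) is void exactly when $|B|<k_1$, and (b) exactly when $M-|B|<k_2$. As $k_1+k_2\le M$, they are not both void, so $0\notin\Pi$. ∎

**Proof of Lemma III.2.** The function $\hat v_A$ is concave, nonnegative and nondecreasing. So it has a supporting line $K'\mapsto a+bK'$ at $K$ with $a,b\ge0$. For $x\in\Pi$ and $K':=\|x\|_1/\|x\|_\infty$, we have $1/\|x\|_\infty\le v_A(K')\le a+bK'$. This proves (i). Taking expectations in (i) shows that every lottery has value at least $1/\hat v_A(K)$.

By continuity, there are $q\in[0,1]$ and $K_0,K_1\in[0,M]$ with
$$K=(1-q)K_0+qK_1,\qquad \hat v_A(K)=(1-q)v_A(K_0)+qv_A(K_1).$$
Since $qv_A(K_1)\le v_A(qK_1)$, we may assume $K_0,K_1>0$. Let $x^j$ attain (6) at $K_j$, and let $\mathsf P(Q=1):=qv_A(K_1)/\hat v_A(K)$. Then $\mathsf E\|x^Q\|_\infty\le1/\hat v_A(K)$ and $\mathsf E\|x^Q\|_1\le K/\hat v_A(K)$. ∎

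## Appendix B

We may assume that the $m$th observation *taken* from source $i$ is the $m$th term of a fixed iid sequence $X_i(\cdot)$. This does not change the law of any policy's history. Let $S_i(m):=\pm\sum_{n\le m}g_i(X_i(n))$, with the plus sign if $i\in A$. For real $y\ge0$, let
$$\xi_i(y):=S_i(\lfloor y\rfloor)-F_i\lfloor y\rfloor .$$
Under $\mathsf P_A$ the $\xi_i$ are independent centered random walks. The log-likelihood ratio of $\mathsf P_A$ to $\mathsf P_G$ at time $T$ is $\sum_{i\in A\triangle G}S_i(N_i)$. Define
$$d(B,G):=\max\big\{|\log\alpha|\,\mathbf 1\{|B\setminus G|\ge k_1\},\ |\log\beta|\,\mathbf 1\{|G\setminus B|\ge k_2\}\big\},$$
so that $d=Le+o(L)$. The *deficit* of a report $B$ at sample sizes $N$ is
$$H(B,N):=\max_G\Big(d(B,G)-\sum_{i\in A\triangle G}S_i(N_i)\Big)^+ .$$

**Lemma B.1.** Every policy satisfying (3) has $\mathsf P_A(H(\Delta,N)>y)\le4^Me^{-y}$ for $y\ge0$. Moreover, for each $\epsilon>0$, uniformly over such policies,
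$$\mathsf P_A\big((1+\epsilon)N/L\in\Pi_\Delta\big)\to1. \tag{8}$$

*Proof.* By (3), $\mathsf P_G(\Delta=B)\le e^{-d(B,G)}$. Wald's likelihood ratio identity gives
$$\mathsf P_A\Big(\Delta=B,\ \sum_{i\in A\triangle G}S_i(N_i)<d(B,G)-y\Big)\le e^{-y}.$$
Summing over $B$ and $G$ proves the first claim.

The variable $\Xi:=\sum_i\sup_{m\ge0}\{S_i(m)-(1+\epsilon/2)F_im\}$ does not depend on the policy, and it is finite by the strong law. For every $G$,
$$(1+\epsilon/2)\sum_{i\in A\triangle G}F_iN_i\ge d(\Delta,G)-H(\Delta,N)-\Xi .$$
Since $H(\Delta,N)+\Xi$ is bounded in probability, (8) follows. ∎

All our policies begin and end with the following two stages.

*Screening.* Observe all sources for $\lceil L^{1/3}\rceil$ instants, and let $D$ be the set of sources with nonnegative log-likelihood ratio. Markov's inequality and $\int\sqrt{f_{0i}f_{1i}}<1$ give, for some $c>0$,
$$\mathsf P_G(D\ne G)\le Me^{-cL^{1/3}}\quad\text{for all }G. \tag{9}$$
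These observations count toward $N$ and $T$ but are otherwise discarded. When we analyze our policies, $S_i$, $\xi_i$ and $H$ refer to later observations only.

*Completion.* Let $\Lambda_{D',G}$ be the log-likelihood ratio of $\mathsf P_{D'}$ to $\mathsf P_G$, based on all observations since screening. Observe all sources until some pair $(D',B)$ satisfies
$$\Lambda_{D',G}\ge d(B,G)+M\quad\text{for all }G\text{ with }d(B,G)>0. \tag{10}$$
The report is then $\Delta:=B$.

**Lemma B.2.** Suppose completion starts at a bounded stopping time, when the sample sizes since screening are $N'$. Then (3) holds. Let $B$ be any set determined by that time with $d(B,A)=0$. Under $\mathsf P_A$, the conditional expected duration of completion is at most $C(1+H(B,N'))$.

*Proof.* If $|\Delta\setminus G|\ge k_1$, one of the $2^M$ processes $\exp\Lambda_{D',G}$ has reached $e^M/\alpha$. These are mean-one nonnegative martingales under $\mathsf P_G$, so by Ville's inequality this has probability at most $\alpha$. False negatives are handled in the same way.

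If $d(B,G)>0$, then $G\neq A$. So the pair $(A,B)$ satisfies (10) once every $S_i$ has gained $H(B,N')+M$. By the law of large numbers in $L^1$, there is $n_0$ with $\mathsf E_A\min_iS_i(n_0)>0$.

Divide completion into blocks of $n_0$ instants. At the end of each block, the gain of every source is at least the sum of the blockwise minimal gains. This sum is a random walk with positive finite mean. Such a walk crosses a level $y\ge0$ in expected time at most $C(1+y)$ [12, Ch. 3]. ∎

**Proof of Theorem IV.1.** *Lower bounds.* On the event in (8), constraint (1) and formula (6) give $T\ge L/((1+\epsilon)v_A(K))$. On the same event, Lemma III.2(i) gives $aT+b\|N\|_1\ge L/(1+\epsilon)$ for any policy. So under (2),
$$\hat v_A(K)\,\mathsf E_A[T]\ge\mathsf E_A[aT+b\|N\|_1]\ge(1-o(1))L/(1+\epsilon).$$
Now let $\epsilon\to0$.

*Upper bound under (2).* For each possible value of $D$, fix an optimal lottery in (7), computed with $D$ in place of $A$. Choose $t_j\ge\|x^j\|_\infty$ with $\mathsf E[t_Q]=1/\hat v_D(K)$. After screening, draw $Q$. During the next $\lceil Lt_Q\rceil$ instants, observe source $i$ exactly $\lceil Lx_i^Q\rceil$ times. Then run completion.

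On $\{D=A\}$, apply Lemma B.2 with a set $B$ such that $x^Q\in\Pi_B$. The deficit is at most $o(L)+\sum_i|\xi_i(\lceil Lx_i^Q\rceil)|$, which has mean $o(L)$. On $\{D\ne A\}$, apply it with $B=A$, for which the conditional mean deficit is $O(L)$. By (9), for every $A$,
$$\mathsf E_A[T]=L/\hat v_A(K)+o(L),\qquad\mathsf E_A\|N\|_1\le KL/\hat v_A(K)+o(L).$$
Appending $\lceil\max_G(\mathsf E_G\|N\|_1/K-\mathsf E_G[T])^+\rceil=o(L)$ idle instants enforces (2) exactly.

*Upper bound under (1).* Use the same construction with a single plan attaining $v_D(K)$ and with $t:=1/v_D(K)$. After completion, stay idle until (1) holds. If $T'$ is the combined duration of screening and completion, then $T\le L/v_D(K)+CT'$. As above, $\mathsf E_A[T']=o(L)$. ∎

**Proof of Corollary IV.1.** The hypothesis implies $\hat v_A(K)>v_A(K)$, so $K<M$. Choose small $\delta,\epsilon>0$ such that
$$\limsup\frac{\mathsf E_A[T]}L<\tau:=\frac1{1+\epsilon}\min\Big\{\frac1{v_A(K+\delta)},\frac{K-\delta}{Kv_A(K-\delta)}\Big\}.$$
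On the event in (8), formula (6) yields
$$\|N\|_1\le(K+\delta)T\ \Rightarrow\ T\ge\tau L,\qquad\quad \|N\|_1\ge(K-\delta)T\ \Rightarrow\ \|N\|_1\ge K\tau L .$$
By Markov's inequality and (2), the probability of each premise has upper limit less than one. This proves the first two claims. They imply $\liminf\mathsf P_A(T\ge\tau L)>0$, which proves the third. ∎

## Appendix C

**Proof of Theorem V.1.** For $s,u\in[0,1)$, put $\gamma(s,u):=(2-s-u)/(1-su)$. This function is symmetric, and $\partial_s\gamma=-(1-u)^2/(1-su)^2<0$. Hence $\gamma(s,u)\le2-\max\{s,u\}$.

*Reduction.* Suppose $\rho>1$ and let $\tau:=1/v_A(K)$. Every plan satisfies
$$\|x\|_\infty\ge\tau\quad\text{or}\quad\|x\|_1\ge K\tau. \tag{11}$$
For an optimal lottery, both terms in (7) are below $\tau$. After relabeling, its plans therefore satisfy
$$\|x^0\|_\infty\ge\tau,\quad\|x^0\|_1=uK\tau,\qquad\quad\|x^1\|_\infty=s\tau,\quad\|x^1\|_1\ge K\tau,$$
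with $s,u\in(0,1)$. Both plans obey $(1-u)\|x\|_\infty+(1-s)\|x\|_1/K\ge(1-su)\tau$. Averaging gives $\rho\le\gamma(s,u)$.

*Upper bound in (ii).* From $\|x\|_\infty\le\|x\|_1\le M\|x\|_\infty$ we get $u\ge1/K$ and $s\ge K/M$. Thus $K>1$ and $\rho\le\gamma(K/M,1/K)=\Gamma(M,K)$.

*Upper bound in (i).* Let $k:=\max\{k_1,k_2\}$ and $x_i':=\min\{x_i^1,h_i\}$. By Lemma III.1, $x'\in\Pi$. Since $\|x'\|_\infty<\tau$, (11) gives $\|x'\|_1\ge K\tau$.

Choose $B$ with $x^0\in\Pi_B$, and consider the indices with $x_i^0<h_i/k$. By Lemma III.1, at most $k_1-l_1-1$ of them lie in $A\cap B$, and at most $k_2-l_2-1$ lie in $(A\cup B)^c$. At most $l_1+l_2$ lie in $A\triangle B$. Let $E$ consist of these indices and one index with $x_i^0\ge\tau$. Then $|E|\le2k-1$, and
$$K\tau\le\|x'\|_1\le|E|s\tau+k\sum_{i\notin E}x_i^0\le(2k-1)s\tau+k(uK-1)\tau .$$
Equivalently, $K(1-ku)\le(2k-1)s-k$. So either $u\ge1/k$, or $s>k/(2k-1)\ge1/k$. In both cases $\rho\le2-1/k$.

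*Sharpness.* Suppose that $v_A(K)\le1$, and that for some $s,u<1$ the set $\Pi$ contains plans with
$$\|x^0\|_\infty\le1,\quad\|x^0\|_1\le uK,\qquad\quad\|x^1\|_\infty\le s,\quad\|x^1\|_1\le K. \tag{12}$$
Using $\mathsf P(Q=1)=(1-u)/(2-s-u)$ in (7) gives $\rho\ge\gamma(s,u)$.

For (i), the case $k=1$ is trivial, and by symmetry we may assume $k=k_1\ge2$. Let $K$ be a large integer. Let $A$ contain $K^2$ sources with $h_i=1/K$, and let $A^c$ contain $k_1+k_2-2$ sources with $h_i=k_2$.

Consider $x\in\Pi_B$. If (b) is not void, it forces $\|x\|_\infty\ge1$. If it is void, then $l_1\ge k_1-1+l_2$, so $l_1=k_1-1$ and $l_2=0$. Then (a) forces $x_i\ge1/K$ on all of $A$, so $\|x\|_1\ge K$. Thus $v_A(K)\le1$.

Let $x^0$ equal $1/(kK)$ on $A$ and $1$ on $A^c$. Let $x^1$ equal $1/K$ on $A$ and $0$ on $A^c$. Then $x^0\in\Pi_A$, and $x^1\in\Pi_B$ whenever $l_1=k_1-1$ and $l_2=0$. These plans satisfy (12) with
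$$s=\frac1K,\qquad u=\frac1k+\frac{k_1+k_2-2}K .$$
As $K\to\infty$, $\gamma(s,u)\to2-1/k$.

For (ii), take $k_1=M-1$, $k_2=1$, $A=[M-1]$ and $h=(K,\dots,K,\epsilon,1)$. Only $B=A$ and $B=[M]$ have $\Pi_B\neq\emptyset$. The first forces $x_M\ge1$, and the second forces $\sum_{i\le M-2}x_i\ge K$. So $v_A(K)\le1$. The plans
$$x^0=(0,\dots,0,\epsilon,1)\in\Pi_A,\qquad x^1=(K,\dots,K,\epsilon,0)/(M-2)\in\Pi_{[M]}$$
satisfy (12), up to $O(\epsilon)$, with $s=K/(M-2)$ and $u=1/K$. Hence $\rho\ge\Gamma(M-2,K)-O(\epsilon)$. ∎

## Appendix D

Here $d=Le$ exactly, and we work under $\mathsf P_A$ unless stated otherwise. Write $\hat v:=a+bK$ and $Y:=aT+b\|N\|_1$. Then
$$\mathsf E[Y]=\hat v\,\mathsf E[T]+b\,\mathsf E[\|N\|_1-KT]. \tag{13}$$

**Proof of the lower bound in Theorem VI.1.** By Theorem IV.1, it suffices to consider policies satisfying (2), (3) and $\hat v\,\mathsf E[T]\le L+o(L)$. By (13), $\hat v\,\mathsf E[T]\ge\mathsf E[Y]$. Write $H:=H(\Delta,N)$.

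*Step 1: integrability.* If $d(\Delta,A)=0$, adding $(H+|\xi_i(N_i)|)/F_i$ to each $N_i$ produces a point of $L\Pi_\Delta$, on which $\ell\ge L$. If $d(\Delta,A)>0$, then $H\ge L\min\{1,1/r\}$. Also, $N_i\le L/b$ on $\{Y\le L\}$. In either case,
$$(L-Y)^+\le C\Big(H+\sum_i\max_{y\le L/b}|\xi_i(y)|\Big).$$
By Lemma B.1 and Doob's inequality, $(L-Y)^+/\sqrt L$ has bounded second moment.

*Step 2: the policy follows one of the two plans.* Step 1 and $\mathsf E[Y]\le L+o(L)$ give $\mathsf E|Y/L-1|\to0$. In particular, $(T,N)/L$ is uniformly integrable.

By (R1), the only pairs $(t,x)$ with $x\in\Pi$, $t\ge\|x\|_\infty$ and $at+b\|x\|_1=1$ are the two pairs $(t_j,x^j)$. Let $Q$ be the index of the pair nearest to $(T,N)/L$. By (8), compactness, and the closedness of the sets $\Pi_B$,
$$(T,N)/L-(t_Q,x^Q)\to0\ \text{ in probability},\qquad\mathsf P(x^Q\in\Pi_\Delta)\to1. \tag{14}$$
By (13), $\mathsf E[\|N\|_1-KT]=o(L)$. Hence $\mathsf E[z_Q]\to0$, that is, $\mathsf P(Q=1)\to p$.

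*Step 3: linearization.* Define
$$W_j:=L^{-1/2}\sum_iw_i^j\xi_i(Lx_i^j).$$
These variables are centered and have bounded second moments. On $\{Q=j\}$, set $F_i':=F_i+\xi_i(Lx_i^j)/(Lx_i^j)$ if $x_i^j>0$, and $F_i':=F_i$ otherwise.

By (14) and Kolmogorov's maximal inequality, $\xi_i(N_i)-\xi_i(Lx_i^Q)=o_P(\sqrt L)$. Therefore $S_i(N_i)=F_i'N_i+o_P(\sqrt L)$. Since $H=O_P(1)$, adding $o_P(\sqrt L)$ to each $N_i$ produces a point of $L\Pi_\Delta(F')$, with probability tending to one. By (14) and (R2),
$$Y\ge L\psi_Q(F')-o_P(\sqrt L)=L-\sqrt L\,W_Q-o_P(\sqrt L).$$
Step 1 allows us to take expectations. As $\mathsf E[W_0]=0$,
$$\mathsf E[Y]\ge L-\sqrt L\ \mathsf E[(W_1-W_0)\mathbf 1\{Q=1\}]-o(\sqrt L). \tag{15}$$

*Step 4: the plan must be chosen early.* Fix $\eta>0$. Call time $n$ *compatible with $j$* if, for all $i$,
$$N_i(n)\le(x_i^j+\eta)L\qquad\text{and}\qquad n-N_i(n)\le(t_j-x_i^j+\eta)L .$$
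Both left sides are nondecreasing in $n$. By (14), with probability tending to one, every $n\le T$ is compatible with $Q$.

Let $\nu$ be the minimum of $T$ and the first time that is not compatible with both indices. If $\nu=T$, set $Q':=Q$. Otherwise, let $Q'$ be the indicator that $\nu$ is compatible with $1$. Then $Q'$ is determined at time $\nu$, and $\mathsf P(Q'\ne Q)\to0$.

Time $\nu-1$ is compatible with both indices. Therefore $\nu-1\le(t^*+2\eta)L$, and $N_i(\nu)\le(m_i+3\eta)L$ for large $L$. So $Q'$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the randomization and the variables $X_i(n)$, $n\le(m_i+3\eta)L$. Let
$$Z:=L^{-1/2}\sum_i(w_i^1-w_i^0)\xi_i(Lm_i).$$
Since $m_i\le x_i^j$, the difference $\mathsf E[W_1-W_0\mid\mathcal G]-Z$ has second moment at most $C\eta$ for large $L$. Consequently, for every real $c$,
$$\begin{aligned}\mathsf E[(W_1-W_0)\mathbf 1\{Q=1\}]&\le\mathsf E[Z\mathbf 1\{Q'=1\}]+C\sqrt\eta+o(1)\\&\le\mathsf E(Z-c)^++cp+C\sqrt\eta+o(1).\end{aligned}$$
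The variable $Z$ converges in law to $\mathcal N(0,\sigma^2)$ and has bounded second moment. For $c=\sigma\Phi^{-1}(1-p)$, it follows that $\mathsf E(Z-c)^++cp\to\sigma\varphi(\Phi^{-1}(p))$. Substitute in (15) and let $\eta\to0$. ∎

**Proof of the upper bound in Theorem VI.1.** Fix $\eta\in(0,1/2)$ and put $L':=(1-\eta)L$. Begin with screening. If $D\ne A$, continue with the pathwise policy of Theorem IV.1 and add one idle instant, so that $\|N\|_1-KT\le-K$.

If $D=A$, run the following three phases and then completion. Within a phase, sources are sampled in parallel. Times and sample sizes are counted from the end of screening.

*Phase 1.* Observe source $i$ exactly $\lfloor L'm_i\rfloor$ times. This takes at most $L't^*$ instants. Compute
$$Z':=L^{-1/2}\sum_i(w_i^1-w_i^0)\xi_i(L'm_i).$$
Set $Q:=1$ if $Z'$ lies in the upper tail of $\mathsf P_A$-probability $q$, randomizing at the boundary, and set $Q:=0$ otherwise. The number $q$ is chosen below.

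*Phase 2.* On $\{Q=j\}$, bring the sample sizes to $\lfloor L'x_i^j\rfloor$. We have $x_i^j-m_i\le t_j-t^*$. Indeed, this is clear if $m_i=t^*$, and otherwise it follows from the definition of $t^*$. So this phase ends by time $L't_j+O(1)$.

*Phase 3.* Set $F_i':=F_i+\xi_i(L'x_i^j)/(Lx_i^j)$ if $x_i^j>0$, and $F_i':=F_i$ otherwise. If $\|F'-F\|_\infty>\delta$, reset $F':=F$. For fixed $\delta>0$, a reset has probability $O(1/L)$. Let $x'\in\Pi_B(F')$ be a measurably chosen minimizer in the definition of $\psi_j(F')$.

No convex set $\Pi_B$ contains both $x^0$ and $x^1$, since the segment between them would then minimize $\ell$. By compactness, $x'\to x^j$ as $F'\to F$. We can therefore choose $\delta=\delta(\eta)$ so small that $\|x'-x^j\|_\infty\le\eta$ and, for all $i$,
$$0\le x_i'-(1-\eta)x_i^j\le\|x'\|_\infty-(1-\eta)t_j. \tag{16}$$
Indeed, the left inequality is automatic if $x_i^j=0$, and the right one if $x_i^j=t_j$. In the remaining cases they are strict at $x'=x^j$.

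Bring the sample sizes to $N_i':=\lceil Lx_i'\rceil$. By (16), this is done by time $L\|x'\|_\infty+O(1)$.

*The cost.* Since $x'\in\Pi_B(F')$, we have $H(B,N')\le\sum_i|S_i(N_i')-LF_i'x_i'|$. If there is no reset,
$$S_i(N_i')-LF_i'x_i'=\big[\xi_i(N_i')-\xi_i(L'x_i^j)\big]+\xi_i(L'x_i^j)\big(1-x_i'/x_i^j\big)+O(1),$$
where the middle term is absent if $x_i^j=0$. The bracket is a centered sum of at most $C\eta L+2$ fresh terms, whose number is fixed before they are observed. The middle term has mean absolute value at most $C\eta\sqrt L$. By the Cauchy–Schwarz inequality, resets contribute $O(1)$ to the mean. So, by Lemma B.2, completion has expected duration at most $C\sqrt{\eta L}+O(1)$.

The variable $\sqrt L(F'-F)$ has bounded second moment, so (R2) can be applied in expectation. The increments of $\xi_i$ in Phase 2 are centered given Phase 1. Together with (9), this gives, uniformly in $q$,
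$$\begin{aligned}\mathsf E[Y]&\le L\,\mathsf E[\psi_Q(F')]+C\sqrt{\eta L}+o(\sqrt L)\\&=L-\sqrt L\,\mathsf E[Z'\mathbf 1\{Q=1\}]+C\sqrt{\eta L}+o(\sqrt L),\end{aligned} \tag{17}$$
where the expectations on the right are conditional on $D=A$.

*The sampling constraint.* The quantity $\mathsf E_A[\|N\|_1-KT]$ is continuous in $q$. It equals $L((1-q)z_0+qz_1)+o(L)$, uniformly in $q$. So it vanishes at some $q=q_L$, and $q_L\to p$. For this choice, the central limit theorem gives
$$\mathsf E[Z'\mathbf 1\{Q=1\}]\to\sqrt{1-\eta}\ \sigma\varphi(\Phi^{-1}(p)).$$

Now let $G\ne A$. The three phases last at most $CL$ instants. By Lemma B.2, applied under $\mathsf P_G$ with $B=G$, the completion that follows them has expected duration $O(L)$. By (9), for large $L$,
$$\mathsf E_G[\|N\|_1-KT]\le-K\,\mathsf P_G(D\ne A)+O(L)\,\mathsf P_G(D=A)<0 .$$
Thus (2) holds under every configuration, and (3) holds by Lemma B.2. Finally, $\hat v\,\mathsf E_A[T]=\mathsf E_A[Y]$ by (13). Apply (17) and let $\eta\to0$. ∎

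**Proof of Proposition VI.1.** Take $a=b=1/53$, so that $53\ell(x)=\|x\|_\infty+\|x\|_1$. Write $y_i:=x_i/h_i$, and let $x^0,x^1$ correspond to
$$y^0=(\tfrac12,\dots,\tfrac12,1,1,1,0),\qquad y^1=(1,\dots,1,\tfrac12,\tfrac12,\tfrac12,0).$$
Then $x^0\in\Pi_A$ and $x^1\in\Pi_{A\cup\{12\}}$. Their pairs $(\|x\|_\infty,\|x\|_1)$ are $(10,43)$ and $(6,47)$.

We use the following fact. Suppose that, within some set of indices, $y_i+y_{i'}\ge1$ for all pairs and each $h_i$ is smaller than the sum of the others. Then $\sum h_iy_i$ is minimized only at $y\equiv\frac12$, because lowering one coordinate by $\epsilon$ raises all the others by at least $\epsilon$. Lemma III.1 leaves four cases.

- **$B=A$.** The fact gives $\sum_{i\le8}x_i\ge17$. Also $y_9,y_{10},y_{11}\ge1-y_{12}$, so $\|x\|_\infty+\sum_{i\ge9}x_i\ge36+64y_{12}$. Thus $53\ell\ge53$, with equality only at $x^0$.
- **$B=A\cup\{12\}$.** Here $y_i\ge1$ on $A$, and the fact gives $x_9+x_{10}+x_{11}\ge13$. Thus $53\ell\ge6+34+13=53$, with equality only at $x^1$.
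- **$B=A\cup\{i\}$ with $9\le i\le11$.** The other three sources of $A^c$ contribute at least $16$ to $\|x\|_1$, so $53\ell\ge56$.
- **$A\setminus B\ne\emptyset$.** Here $y_i\ge1$ outside $A\cup B$. If $12\notin B$, then $53\ell\ge100$. Otherwise $y_i\ge1$ on $A\cap B$ as well, and $53\ell\ge10+26+28=64$.

So (R1) holds, with $z_0=-7$, $z_1=17$, $p=7/24$ and $\hat v=6/53$.

The comparisons that give uniqueness in the first two cases and exclude the last two are strict. They persist under small changes of $h,a,b$, with the same $y^0,y^1$. In particular, for $h_i':=1/F_i'$ near $h_i$,
$$\psi_0(F')=ah_9'+b\sum_ih_i'y_i^0,\qquad\psi_1(F')=ah_1'+b\sum_ih_i'y_i^1 .$$
This proves (R2). The only nonzero coordinates of $w^1-w^0$ are $6a$ at $i=1$ and $-10a$ at $i=9$. We have $t^*=3$, attained at $i=1$, and $m_1=m_9=3$. Since $\sigma_i^2=2/h_i$,
$$\sigma^2=3a^2(12+20)=96a^2,$$
and Theorem VI.1 gives the stated expansion.

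For a perturbed $h$, choose $(a,b)$ to solve $\ell(x^0)=\ell(x^1)=1$. This linear system is nonsingular, so its solution is continuous in $h$. The same verification then gives regularity and $\sigma>0$. ∎
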